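# A Square-Root Law for the Stable Step-Sizes of the Reduced-Communication Diffusion LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**: In the reduced-communication diffusion least mean-square (RC-DLMS) algorithm, each node consults a random fraction of its neighbors at every iteration. We determine how much stability this can cost, without any small-step-size approximation and for all reversible combination weights. For identically distributed Gaussian regressors, consulting a fraction $p$ of the neighbors shrinks the stable step-size by at most a factor of order $\sqrt p$, below an explicit ceiling. The constant does not depend on the network, the filter length, or the regressor covariance. Examples show that the square root, the ceiling, and reversibility are all necessary. We also treat unequal fractions. For general data, we give a stability test and two-sided bounds on the steady-state mean-square deviation.

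## 1. Introduction

The nodes of a diffusion network alternate between learning from their own data and averaging their estimates with those of their neighbors [1], [2]. Averaging attenuates the gradient noise. This lowers the steady-state mean-square deviation (MSD), and it lets the network use step-sizes at which an isolated node would diverge.

Both gains are paid for in communication. Arablouei, Werner, Doğançay, and Huang [3] studied the RC-DLMS algorithm, a variant of the diffusion LMS (DLMS) algorithm in which each node listens to a few randomly chosen neighbors. They concluded that it is mean-square stable whenever the usual mean-stability bound on the step-sizes holds, and they derived its MSD. Both results rest on an approximation that discards the fourth moments of the regressors. That approximation hides the effect of communication on stability.

Several other works bear on this question. Randomly activated links were introduced into DLMS in [4]. Zhao and Sayed [5] give a rigorous theory for random combination matrices. Their stability test is applied node by node, so it cannot certify step-sizes beyond the non-cooperative limit. They also compare the MSD with that of the *mean network*, which uses the expected combination matrix, and find a gap of the same order as the MSD itself. Compressed exchanges and sampled adaptation are analyzed in [6] and [7]. For decentralized stochastic gradient descent, [8] gives rates under random doubly-stochastic mixing, and [9] studies the stationary error for small step-sizes. The increase of the usable step-size through averaging is quantified in [10] for deterministic weights. For consensus without adaptation, the variance of the limit is bounded in [11] when the mean matrix is doubly stochastic. It is bounded in [12], in terms of the largest entry of the Perron vector, for reversible asynchronous averaging.

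In this paper, we prove four results, labeled *T1*–*T4*. The main one, *T2*, compares RC-DLMS directly with DLMS when the regressors are identically distributed and Gaussian with covariance $\mathbf R$. For example, take uniform or Metropolis weights on any graph, and let every node consult a fraction $p\le 1/4$ of its neighbors. If DLMS is stable at a step-size $\mu_D\le 2/(5\|\mathbf R\|_F)$, then RC-DLMS is stable for all $\mu\le\sqrt p\,\mu_D/2$. On some networks, it is unstable at $10\sqrt p\,\mu_D$. Result *T1* gives a stability test for general data. Results *T3* and *T4* bound the MSD, at finite and vanishing step-sizes respectively.

The proofs borrow three ideas: the loop-gain criterion for multiplicative noise [13], the use of Green functions and resistances to bound second moments [14], [15], and the charging of random fluctuations to the decrease of disagreement [11].

## 2. Algorithm description

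### *2.1. Diffusion least mean-square algorithm*

An undirected connected network has $K\ge2$ nodes. Node $k$ has the open neighborhood $\mathcal N_k$ and the degree $d_k=|\mathcal N_k|$. At time $n$, it observes $\mathbf x_{k,n}\in\mathbb R^L$ and

$$y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n},\tag{1}$$

where $\mathbf h$ is unknown and $v_{k,n}$ is noise. The DLMS algorithm [2] computes

$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu_k\mathbf x_{k,n}(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}),\tag{2}$$

$$\mathbf w_{k,n}=\sum_l c_{k,l}\mathbf z_{l,n},\tag{3}$$

from deterministic initial estimates. The matrix $\mathbf C=[c_{k,l}]$ is nonnegative with unit row sums, and $c_{k,l}=0$ for $l\notin\mathcal N_k\cup\{k\}$.

### *2.2. Reduced-communication diffusion least mean-square algorithm*

In RC-DLMS [3], node $k$ consults $m_k\in\{1,\dots,d_k\}$ neighbors, that is, a fraction $p_k=m_k/d_k$ of them. Let $a_{k,l,n}\in\{0,1\}$ indicate whether it consults node $l$ at time $n$. Then (3) is replaced by

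$$\mathbf w_{k,n}=\mathbf z_{k,n}+\sum_{l\in\mathcal N_k}a_{k,l,n}c_{k,l}(\mathbf z_{l,n}-\mathbf z_{k,n})=\sum_l b_{k,l,n}\mathbf z_{l,n}.\tag{4}$$

The stochastic matrix $\mathbf B_n=[b_{k,l,n}]$ has the mean $\bar{\mathbf B}=\mathbf I-\mathbf P+\mathbf{PC}$, where $\mathbf P=\operatorname{diag}\{p_k\}$. The mean network is DLMS with the weights $\bar{\mathbf B}$, and we mark its quantities with a bar. DLMS with the weights $\mathbf C$ is the case $\mathbf P=\mathbf I$.

## 3. Performance analysis

For a matrix, $\|\cdot\|$ is the spectral norm. For a linear map on matrices, it is the operator norm induced by the Frobenius norm $\|\cdot\|_F$. We write $\rho$ for the spectral radius, $*$ for the adjoint, and $\mathcal I$ for the identity map. The matrix $\langle\mathbf X\rangle$ keeps the $L\times L$ diagonal blocks of $\mathbf X$ and is zero elsewhere.

### *3.1. Assumptions*

We assume the following throughout this section.

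*A1*: The regressors are independent across nodes, i.i.d. in time, and have finite fourth moments, with $\mathbf R_k=E[\mathbf x_{k,n}\mathbf x_{k,n}^T]\succ0$.

*A2*: The noises are independent of each other and of the regressors, with zero mean and variances $\zeta_k^2>0$.

*A3*: The consulted sets are uniformly distributed, independent across nodes and time, and independent of the data.

*A4*: $\mathbf C$ is irreducible and reversible, i.e., $q_kc_{k,l}=q_lc_{l,k}$ for a positive probability vector $\mathbf q$.

*A5*: $0<\mu_k\lambda_{\max}\{\mathbf R_k\}<1$ for all $k$.

The uniform, Metropolis, and relative-degree rules all satisfy *A4*. Two further conditions are used only where stated.

*A6*: $c_{k,l}\le1/(d_k+1)$ for $l\ne k$, as in the uniform and Metropolis rules.

*A7*: The nodes share a step-size $\mu$, and their regressors are zero-mean Gaussian with a common covariance $\mathbf R$.

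We set $\theta=2$ if *A6* holds and $\theta=12$ otherwise.

A linear map on symmetric, or symmetric block-diagonal, matrices is *positive* if it preserves nonnegative-definiteness. We need two standard remarks on a positive map $\mathcal F$.

*R1*: We have $\rho(\mathcal F)=\lim_n\|\mathcal F^n(\mathbf I)\|^{1/n}$, so adding a positive map cannot decrease $\rho(\mathcal F)$. If $\mathbf X\succeq0$ and $\mathbf X-\mathcal F(\mathbf X)\succeq\mathbf J\succ0$, then $\sum_{n\ge0}\mathcal F^n(\mathbf J)\preceq\mathbf X$ and $\rho(\mathcal F)<1$.

The bound on the sum follows by telescoping. The other claims hold because every symmetric matrix lies between two multiples of any positive-definite one.

*R2* (Schur test): $\operatorname{tr}\{\mathbf X\mathcal F(\mathbf Y)\}^2\le\operatorname{tr}\{\mathbf X^2\mathcal F(\mathbf I)\}\operatorname{tr}\{\mathbf Y^2\mathcal F^*(\mathbf I)\}$. In particular, $\|\mathcal F\|^2\le\|\mathcal F(\mathbf I)\|\,\|\mathcal F^*(\mathbf I)\|$.

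To see this, expand $\mathbf X$ and $\mathbf Y$ in their spectral projections $\mathbf X_i$ and $\mathbf Y_j$. Then apply the Cauchy–Schwarz inequality with the weights $\operatorname{tr}\{\mathbf X_i\mathcal F(\mathbf Y_j)\}\ge0$.

### *3.2. Network update equation*

The stationary probability vector $\boldsymbol\pi$ of $\bar{\mathbf B}$ has entries $\pi_k\propto q_k/p_k$. Define

$$\boldsymbol\Pi=\operatorname{diag}\{\pi_k\},\qquad\mathbf T_k=\mathbf I-\mu_k\mathbf R_k,\qquad\mathbf T=\operatorname{blockdiag}\{\mathbf T_k\},$$

$$\mathbf A_n=\boldsymbol\Pi^{1/2}\mathbf B_n\boldsymbol\Pi^{-1/2},\qquad\mathbf S_n=\mathbf T^{1/2}(\mathbf A_n\otimes\mathbf I_L)\mathbf T^{1/2},$$

$$\boldsymbol\Delta_n=\operatorname{blockdiag}\{\mu_k\mathbf T_k^{-1/2}(\mathbf x_{k,n}\mathbf x_{k,n}^T-\mathbf R_k)\mathbf T_k^{-1/2}\}.$$

Stack the vectors $\sqrt{\pi_k}\,\mathbf T_k^{1/2}(\mathbf w_{k,n}-\mathbf h)$ into $\mathbf e_n$ and the vectors $\sqrt{\pi_k}\,\mu_k\mathbf T_k^{-1/2}\mathbf x_{k,n}v_{k,n}$ into $\boldsymbol\xi_n$. Then (1), (2), and (4) give

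$$\mathbf e_n=\mathbf S_n[(\mathbf I-\boldsymbol\Delta_n)\mathbf e_{n-1}+\boldsymbol\xi_n].\tag{5}$$

By *A4*, the means $\mathbf A=E[\mathbf A_n]$ and $\mathbf S=E[\mathbf S_n]$ are symmetric.

### *3.3. Mean stability*

Let $\alpha=\min_k\mu_k\lambda_{\min}\{\mathbf R_k\}$. Since $\|\mathbf A\|=1$, we have $\|\mathbf S\|\le1-\alpha$, and hence $E[\mathbf e_n]=\mathbf S^n\mathbf e_0\to\mathbf 0$. Moreover, $\mathbf B_n\otimes\mathbf I_L$ does not increase the largest block norm of a vector. Thus $\|\mathbf S_n\cdots\mathbf S_1\|$ is at most a deterministic constant times $(1-\alpha)^n$.

### *3.4. Variance relation*

Define the positive maps

$$\mathcal Q(\mathbf X)=E[\boldsymbol\Delta_n\mathbf X\boldsymbol\Delta_n],\qquad\mathcal V(\mathbf X)=E[(\mathbf S_n-\mathbf S)\mathbf X(\mathbf S_n-\mathbf S)^T],$$

$$\mathcal B(\mathbf X)=E[\mathbf S_n\mathbf X\mathbf S_n^T]=\mathbf{SXS}+\mathcal V(\mathbf X).$$

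By independence across nodes, $\mathcal Q$ and $\mathcal V$ have block-diagonal values, and $\mathcal Q(\mathbf X)=\mathcal Q(\langle\mathbf X\rangle)$. From (5), $\mathbf E_n=E[\mathbf e_n\mathbf e_n^T]$ obeys the exact recursion

$$\mathbf E_n=\mathcal B(\mathbf E_{n-1}+\mathcal Q(\mathbf E_{n-1})+\mathbf H),\qquad\mathbf H=\operatorname{blockdiag}\{\pi_k\mu_k^2\zeta_k^2\mathbf T_k^{-1}\mathbf R_k\}\succ0.\tag{6}$$

Mean-square stability means that the linear part of (6) has spectral radius below one. On block-diagonal matrices, define

$$\mathcal K(\mathbf J)=\sum_{t\ge1}\langle\mathcal B^t(\mathbf J)\rangle,\qquad\bar{\mathcal K}(\mathbf J)=\sum_{t\ge1}\langle\mathbf S^t\mathbf J\mathbf S^t\rangle.\tag{7}$$

The series converge by Section 3.3, and $\mathcal K-\bar{\mathcal K}$ is positive.

The maps $\mathcal B(\mathcal I+\mathcal Q)$ and $(\mathcal I+\mathcal Q)\mathcal B$ have the same spectral radius. By *R1*, stability is therefore equivalent to the existence of $\mathbf U\succeq0$ with $\mathbf U=\mathcal B(\mathbf U)+\mathcal{QB}(\mathbf U)+\mathbf H$. In that case, $\mathbf E_n\to\mathcal B(\mathbf U)$.

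Substitute $\mathbf J=\mathbf U-\mathcal B(\mathbf U)$, or equivalently $\mathbf U=\sum_{t\ge0}\mathcal B^t(\mathbf J)$. The condition becomes the existence of a block-diagonal $\mathbf J\succeq0$ with $\mathbf J=\mathcal{QK}(\mathbf J)+\mathbf H$. Using *R1* again, we obtain the following corollary.

*C1*: RC-DLMS is mean-square stable if and only if $\varrho=\rho(\mathcal{QK})<1$. The steady-state MSD $\eta_k=\lim_nE[\|\mathbf w_{k,n}-\mathbf h\|^2]$ is then

$$\eta_k=\pi_k^{-1}\operatorname{tr}\left\{\mathbf T_k^{-1}\big[\mathcal K(\mathcal I-\mathcal{QK})^{-1}(\mathbf H)\big]_{k,k}\right\}.\tag{8}$$

The same holds for the mean network with $\bar{\mathcal K}$ in place of $\mathcal K$. Hence $\bar\varrho\le\varrho$ and $\bar\eta_k\le\eta_k$.

### *3.5. Selection noise*

We now bound $\mathcal K$ in terms of $\bar{\mathcal K}$. The argument involves only $\mathbf B_n$ and $\mathbf T$, and it is valid for any symmetric matrices $0\prec\mathbf T_k\prec\mathbf I$.

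*Local bounds.* For $\mathbf y\in\mathbb R^{KL}$ with blocks $\mathbf y_k$, put

$$\mathbf f_k=\pi_k^{-1/2}\mathbf T_k^{1/2}\mathbf y_k,\qquad\mathbf f_{k,l}=\mathbf f_l-\mathbf f_k,\qquad g_{k,l}=\pi_kp_kc_{k,l}=g_{l,k}.$$

The variance of $\mathbf f$ under row $k$ of $\bar{\mathbf B}$ is

$$V_k=\sum_l\bar b_{k,l}\|\mathbf f_l\|^2-\Big\|\sum_l\bar b_{k,l}\mathbf f_l\Big\|^2=\sum_{i<j}\bar b_{k,i}\bar b_{k,j}\|\mathbf f_{i,j}\|^2.$$

We have $\mathbf y^T\mathbf{Sy}=\sum_{k,l}\pi_k\bar b_{k,l}\mathbf f_k^T\mathbf f_l$. Since $\mathbf T\preceq\mathbf I$, we also have $\|\mathbf y\|^2\ge\sum_k\pi_k\|\mathbf f_k\|^2$ and $\|\mathbf{Sy}\|^2\le\sum_k\pi_k\|\sum_l\bar b_{k,l}\mathbf f_l\|^2$. Consequently,

$$\mathbf y^T(\mathbf I-\mathbf S)\mathbf y\ge\sum_{k<l}g_{k,l}\|\mathbf f_{k,l}\|^2,\qquad\mathbf y^T(\mathbf I-\mathbf S^2)\mathbf y\ge\sum_k\pi_kV_k.\tag{9}$$

In addition, (4) gives

$$[(\mathbf S_n-\mathbf S)\mathbf y]_k=\sqrt{\pi_k}\,\mathbf T_k^{1/2}\sum_{l\in\mathcal N_k}(a_{k,l,n}-p_k)c_{k,l}\mathbf f_{k,l}.\tag{10}$$

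Fix $k$. Suppose that $\boldsymbol\Omega\succ0$ satisfies $\mathbf y^T\boldsymbol\Omega\mathbf y\ge\sum_{l\in\mathcal N_k}t_lg_{k,l}\|\mathbf f_{k,l}\|^2$ for all $\mathbf y$, with $t_l>0$. For any $\mathbf u\in\mathbb R^L$, the Cauchy–Schwarz inequality yields

$$\frac{(\mathbf u^T[(\mathbf S_n-\mathbf S)\mathbf y]_k)^2}{\mathbf y^T\boldsymbol\Omega\mathbf y}\le\mathbf u^T\mathbf T_k\mathbf u\sum_{l\in\mathcal N_k}\frac{(a_{k,l,n}-p_k)^2c_{k,l}}{t_lp_k}.$$

Maximizing over $\mathbf y$ and then taking expectations gives

$$[\mathcal V(\boldsymbol\Omega^{-1})]_{k,k}\preceq(1-p_k)\sum_{l\in\mathcal N_k}\frac{c_{k,l}}{t_l}\,\mathbf T_k.\tag{11}$$

For $\boldsymbol\Omega=\mathbf I-\mathbf S$, (9) allows $t_l=1$. For $\boldsymbol\Omega=\mathbf I-\mathbf S^2$, it allows $t_l=2-p_k-p_l$, because $\bar b_{j,j}\ge1-p_j$ implies $\pi_jV_j\ge(1-p_j)\sum_lg_{j,l}\|\mathbf f_{j,l}\|^2$ for every $j$. Therefore,

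$$[\mathcal V((\mathbf I-\mathbf S)^{-1})]_{k,k}\preceq(1-p_k)\mathbf T_k,\qquad[\mathcal V((\mathbf I-\mathbf S^2)^{-1})]_{k,k}\preceq\chi_k\mathbf T_k,\tag{12}$$

where

$$\chi_k=\sum_{l\in\mathcal N_k}c_{k,l}\phi_{k,l}\le1,\qquad\phi_{k,l}=\frac{1-p_k}{2-p_k-p_l}.$$

If $p_k=1$, the blocks in (12) vanish. We set $\phi_{k,l}=1/2$ when $p_k=p_l=1$, so that $\phi_{k,l}+\phi_{l,k}=1$ on every link.

*A Lyapunov matrix.* The bound $\chi_k\le1$ alone would allow the selection noise to accumulate without limit. The identity $\phi_{k,l}+\phi_{l,k}=1$ prevents this. We claim that

$$\mathbf U_\star=2(\mathbf I-\mathbf S)^{-1}+3(\mathbf I-\mathbf S^2)^{-1}\quad\text{satisfies}\quad\mathbf U_\star-\mathcal B(\mathbf U_\star)\succeq\mathbf I.\tag{13}$$

Indeed, $\mathbf U_\star-\mathcal B(\mathbf U_\star)-\mathbf I=4\mathbf I+2\mathbf S-\mathcal V(\mathbf U_\star)$. By (12) and $\bar b_{k,k}\ge1-p_k$, the quadratic form of this matrix at $\mathbf y$ is at least

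$$\sum_k\pi_k(4-3\chi_k)\|\mathbf f_k\|^2+4\sum_{k<l}g_{k,l}\mathbf f_k^T\mathbf f_l.$$

Since $\pi_k(4-3\chi_k)\ge\sum_{l\in\mathcal N_k}g_{k,l}(4-3\phi_{k,l})$, this is at least

$$\sum_{k<l}g_{k,l}\left[(4-3\phi_{k,l})\|\mathbf f_k\|^2+(1+3\phi_{k,l})\|\mathbf f_l\|^2+4\mathbf f_k^T\mathbf f_l\right].$$

Each bracket is nonnegative because $(4-3\phi)(1+3\phi)=4+9\phi(1-\phi)\ge4$. This proves (13).

By *R1*, $\mathbf U_\circ=\sum_{t\ge0}\mathcal B^t(\mathbf I)\preceq\mathbf U_\star$. We also have $\mathbf U_\star\preceq7(\mathbf I-\mathbf S^2)^{-1}$ and, by (12), $\mathcal V(\mathbf U_\star)\preceq5\mathbf T$. Hence $\mathcal K(\mathbf I)=\langle\mathcal B(\mathbf U_\circ)\rangle\preceq7\bar{\mathcal K}(\mathbf I)+5\mathbf T$.

If all $p_k$ are equal, then $\chi_k\le1/2$, so $2(\mathbf I-\mathbf S^2)^{-1}$ also satisfies the inequality in (13). In this case, $\mathcal K(\mathbf I)\preceq2\bar{\mathcal K}(\mathbf I)+\mathbf T$.

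*The feedback map.* On block-diagonal matrices, define

$$\mathcal M(\mathbf J)=\mathcal V\Big(\sum_{t\ge0}\mathbf S^t\mathbf J\mathbf S^t\Big).$$

If $\mathbf U=\sum_{t\ge0}\mathcal B^t(\mathbf J)$ and $\mathbf J'=\mathbf J+\mathcal V(\mathbf U)$, then $\mathbf U=\sum_{t\ge0}\mathbf S^t\mathbf J'\mathbf S^t$ and $\mathbf J'-\mathcal M(\mathbf J')=\mathbf J$. Taking $\mathbf J=\mathbf I$ produces a matrix $\mathbf J_\circ$ with

$$\mathbf J_\circ-\mathcal M(\mathbf J_\circ)=\mathbf I,\qquad0\preceq\mathbf J_\circ\preceq6\mathbf I.$$

Thus $\rho(\mathcal M)<1$, and taking $\mathbf J$ arbitrary gives

$$\mathcal I+\mathcal K=(\mathcal I+\bar{\mathcal K})(\mathcal I-\mathcal M)^{-1}.\tag{14}$$

The sum in (10) equals $\sum_l(b_{k,l,n}-\bar b_{k,l})\mathbf f_l$. By Jensen's inequality, its mean-square norm is at most $\gamma V_k$ with $\gamma=1$. Then (9) implies $E[(\mathbf S_n-\mathbf S)^T(\mathbf S_n-\mathbf S)]\preceq\gamma(\mathbf I-\mathbf S^2)$, and telescoping gives

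$$\mathcal M^*(\mathbf I)=\sum_{t\ge0}\left\langle\mathbf S^tE[(\mathbf S_n-\mathbf S)^T(\mathbf S_n-\mathbf S)]\mathbf S^t\right\rangle\preceq\gamma\mathbf I.\tag{15}$$

Next, $\mathbf J_\circ-1.1\mathcal M(\mathbf J_\circ)=1.1\mathbf I-0.1\mathbf J_\circ\succeq\mathbf I/2$. By *R1*, $\sum_n1.1^n\mathcal M^n(\mathbf I)\preceq12\mathbf I$. By (15), $\sum_n1.1^{-n}\mathcal M^{*n}(\mathbf I)\preceq11\mathbf I$. Applying *R2* to each $\mathcal M^n$ and the Cauchy–Schwarz inequality to the sum over $n$, we get

$$\|(\mathcal I-\mathcal M)^{-1}\|\le\sqrt{12\cdot11}<12.$$

*Improvement under A6.* Here $\bar b_{l,l}\ge c_{l,l}\ge1/(d_l+1)\ge\bar b_{l,k}$. Thus

$$V_l\ge\bar b_{l,k}\min_{\mathbf u}\left(\|\mathbf f_l-\mathbf u\|^2+\|\mathbf f_k-\mathbf u\|^2\right)=\tfrac12\bar b_{l,k}\|\mathbf f_{k,l}\|^2.$$

We may therefore take $t_l=3/2-p_k$ in (11) for $\boldsymbol\Omega=\mathbf I-\mathbf S^2$, which gives $\mathcal M(\mathbf I)\preceq\frac23\mathbf I$.

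To improve $\gamma$, consider a node with $p_k<1$, so that $d_k\ge2$. Put $\mathbf u_l=(d_k+1)c_{k,l}\mathbf f_{k,l}$ and $\Sigma=\min_{\mathbf u}\sum_{l\in\mathcal N_k}\|\mathbf u_l-\mathbf u\|^2$. By the variance formula for sampling without replacement, the sum in (10) has the mean-square norm

$$\frac{p_k(1-p_k)d_k}{(d_k-1)(d_k+1)^2}\,\Sigma.$$

A draw from row $k$ of $\bar{\mathbf B}$ can be made in two stages. First, pick the label $l\in\mathcal N_k$ with probability $p_k/(d_k+1)$, or no label with the remaining probability. Given the label $l$, move to $l$ with probability $(d_k+1)c_{k,l}$, and stay at $k$ in all other cases. The conditional mean of $\mathbf f$ given the label $l$ is $\mathbf f_k+\mathbf u_l$, so the law of total variance gives $V_k\ge p_k\Sigma/(d_k+1)$.

The mean-square norm is thus at most $(d_k-m_k)V_k/(d_k^2-1)\le V_k/3$, and (15) holds with $\gamma=1/3$. By *R2*, $\|\mathcal M\|\le\sqrt2/3<1/2$. We have proved the following.

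*C2*: We have $\|(\mathcal I-\mathcal M)^{-1}\|\le\theta$ and $(\mathcal K-\bar{\mathcal K})(\mathbf I)\preceq\omega(\bar{\mathcal K}(\mathbf I)+\mathbf T)$, where $\omega=1$ if all $p_k$ are equal and $\omega=6$ otherwise.

### *3.6. Mean-square stability*

Let $\beta=\|\mathcal Q\|$ and $\nu=\|\bar{\mathcal K}\|$. The first depends only on local moments and step-sizes, and *R2* gives $\beta\le\|E[\boldsymbol\Delta_n^2]\|$. The second depends only on the mean network. By *R1*, (14), and *C2*,

$$\varrho\le\rho(\mathcal Q(\mathcal I+\mathcal K))\le\theta\beta(\nu+1).$$

Now assume *A7*. Rotate the coordinates so that $\mathbf R=\operatorname{diag}\{\lambda_i\}$ with $\lambda_1$ smallest, and put $\tau_i=1-\mu\lambda_i$ and $\sigma_i=\mu\lambda_i/\tau_i$. With $\mathbf D=\operatorname{diag}\{\sigma_i\}$, the Gaussian fourth-moment formula shows that $\mathcal Q$ maps each block $\mathbf X$ to $\mathbf{DXD}+\operatorname{tr}\{\mathbf{DX}\}\mathbf D$.

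The maps $\mathcal Q$, $\bar{\mathcal K}$, and $\mathcal M$ preserve the diagonal matrices, which include $\mathbf I$. By *R1*, spectral radii can be computed on this subspace. With the entries grouped by the coordinate $i$, the maps $\mathcal Q$, $\mathcal I+\bar{\mathcal K}$, and $\mathcal M$ become the entrywise nonnegative matrices

$$\mathbf Q=(\mathbf D^2+\boldsymbol\sigma\boldsymbol\sigma^T)\otimes\mathbf I_K\succ0,\qquad\mathbf G=\operatorname{blockdiag}\{\mathbf G_i\},\qquad\operatorname{blockdiag}\{\mathbf M_i\},$$

where

$$[\mathbf G_i]_{k,j}=\sum_{t\ge0}\tau_i^{2t}[\mathbf A^t]_{k,j}^2,\qquad[\mathbf M_i]_{k,j}=\sum_{t\ge0}\tau_i^{2t+2}E\left[[(\mathbf A_n-\mathbf A)\mathbf A^t]_{k,j}^2\right].$$

We have $\mathbf M_i\le\mathbf M_1$ entrywise, and $\mathbf I_L\otimes(\mathbf I-\mathbf M_1)^{-1}$ commutes with $\mathbf Q^{1/2}$. Therefore, (14) and *C2* give

$$\varrho\le\rho\left(\mathbf{QG}[\mathbf I_L\otimes(\mathbf I-\mathbf M_1)^{-1}]\right)\le\theta\|\mathbf Q^{1/2}\mathbf G\mathbf Q^{1/2}\|=\theta\rho(\mathbf{QG}).\tag{16}$$

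Since $\mathbf G$ is symmetric, $\bar\varrho=\|\mathbf Q^{1/2}(\mathbf G-\mathbf I)\mathbf Q^{1/2}\|$. It follows that

$$\rho(\mathbf{QG})\le\bar\varrho+\|\mathbf Q\|\le\bar\varrho+\beta.\tag{17}$$

This establishes our first theorem.

***T1***: *Under A1–A5, RC-DLMS is mean-square stable if $\theta\beta(\nu+1)<1$. If A7 also holds, then*

$$\bar\varrho\le\varrho\le\theta(\bar\varrho+\beta).$$

### *3.7. Step-size versus communication*

We keep *A7* and compare RC-DLMS with full communication. Let

$$p=\max_kp_k,\qquad r=\min_kp_k/p.$$

Suppose that DLMS is mean-square stable at a step-size $\mu_D\le2/(5\|\mathbf R\|_F)$, and mark its quantities with the subscript $D$. Then $\|\mathbf Q_D\|\le2\|\boldsymbol\sigma_D\|^2\le8/9$, so (17) gives $\rho(\mathbf Q_D\mathbf G_D)<2$.

Run RC-DLMS with $\mu=s\mu_D$, where $0<s\le1$. Then

$$\tau_i\ge\tau_{D,i},\qquad1-\tau_i^2\ge s(1-\tau_{D,i}^2),\qquad\mathbf Q\le s^2\mathbf Q_D\ \text{entrywise}.\tag{18}$$

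Rescaling $\boldsymbol\Pi$ does not change $\mathbf A$. In this subsection, we may therefore take $\boldsymbol\Pi=\mathbf W\boldsymbol\Pi_D$, where $\boldsymbol\Pi_D=\operatorname{diag}\{q_k\}$ and $\mathbf W=\operatorname{diag}\{p/p_k\}$. Note that $\mathbf I\preceq\mathbf W\preceq\mathbf I/r$. For $\mathbf y\in\mathbb R^K$ and $\mathbf Y=\operatorname{diag}\{\mathbf y\}$, summing the geometric series gives

$$\mathbf y^T\mathbf G_i\mathbf y=\operatorname{vec}^T\{\boldsymbol\Pi\mathbf Y\}\,\boldsymbol\Omega_i^{-1}\operatorname{vec}\{\boldsymbol\Pi\mathbf Y\},\tag{19}$$

where

$$\boldsymbol\Omega_i=(1-\tau_i^2)\,\boldsymbol\Pi\otimes\boldsymbol\Pi+\tau_i^2\mathbf L,\qquad\mathbf L=(\boldsymbol\Pi\otimes\boldsymbol\Pi)(\mathbf I-\bar{\mathbf B}\otimes\bar{\mathbf B}).$$

The matrix $\mathbf L$ is the Laplacian of a weighted graph on pairs of nodes. We compare it with $\mathbf L_D$ in two steps.

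First, write $\bar{\mathbf B}=(1-p)\mathbf I+p\mathbf C'$, where $\mathbf C'=\mathbf I-\mathbf W^{-1}+\mathbf W^{-1}\mathbf C$ is stochastic. Let $\mathbf L'=(\boldsymbol\Pi\otimes\boldsymbol\Pi)(\mathbf I-\mathbf C'\otimes\mathbf C')$. Since $\boldsymbol\Pi(\mathbf I-\mathbf C')=\boldsymbol\Pi_D(\mathbf I-\mathbf C)\succeq0$, expanding the Kronecker products gives

$$\mathbf L-p\mathbf L'=p(1-p)\,[\boldsymbol\Pi(\mathbf I-\mathbf C')]\otimes[\boldsymbol\Pi(\mathbf I-\mathbf C')]\succeq0.$$

Second, $\boldsymbol\Pi\mathbf C'=\boldsymbol\Pi-\boldsymbol\Pi_D+\boldsymbol\Pi_D\mathbf C\ge\boldsymbol\Pi_D\mathbf C$ entrywise. Every edge weight of the Laplacian $\mathbf L'$ is thus at least the corresponding weight of $\mathbf L_D$, so $\mathbf L'\succeq\mathbf L_D$.

Together with (18), these steps give $\boldsymbol\Omega_i\succeq\min(s,p)\,\boldsymbol\Omega_{D,i}$. By (19),

$$\mathbf G_i\preceq\frac{\mathbf W\mathbf G_{D,i}\mathbf W}{\min(s,p)}.$$

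The matrix $\mathbf I_L\otimes\mathbf W$ commutes with $\mathbf Q^{1/2}$ and has norm $1/r$. Hence (16) and (18) yield

$$\varrho\le\frac{\theta\,\rho(\mathbf Q\mathbf G_D)}{r^2\min(s,p)}\le\frac{\theta s^2\rho(\mathbf Q_D\mathbf G_D)}{r^2\min(s,p)}<\frac{2\theta}{r^2}\max\left(s,\frac{s^2}{p}\right).$$

In view of *C1*, we arrive at the main theorem.

***T2***: *Assume A1–A4 and A7. If DLMS is mean-square stable at a step-size $\mu_D\le2/(5\|\mathbf R\|_F)$, then RC-DLMS with the same weights is mean-square stable whenever*

$$0<\mu\le\mu_D\min\left(\frac{r^2}{2\theta},\ r\sqrt{\frac{p}{2\theta}}\right).\tag{20}$$

*In particular, if every node consults the same fraction $p$ of its neighbors, then $\mu\le\sqrt p\,\mu_D/(2\theta)$ suffices.*

### *3.8. Steady-state mean-square deviation*

We return to general data. Choose $\boldsymbol\Lambda_0\succ0$ that commutes with every $\mathbf R_k$, and choose $\kappa\ge1$, so that

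$$\boldsymbol\Lambda\preceq\mathbf H\preceq\kappa\boldsymbol\Lambda,\qquad\boldsymbol\Lambda=\mathbf I_K\otimes\boldsymbol\Lambda_0.$$

A multiple of the identity is always a possible choice of $\boldsymbol\Lambda_0$. As $\boldsymbol\Lambda$ commutes with $\mathbf S_n$ and $\mathbf T$, *C2* gives

$$(\mathcal K-\bar{\mathcal K})(\mathbf H)\preceq\kappa(\mathcal K-\bar{\mathcal K})(\boldsymbol\Lambda)\preceq\omega\kappa(\bar{\mathcal K}(\boldsymbol\Lambda)+\mathbf T\boldsymbol\Lambda).$$

Thus $\mathcal K(\mathbf H)\preceq\mathbf Z$, where $\mathbf Z=(1+\omega\kappa)\bar{\mathcal K}(\mathbf H)+\omega\kappa\mathbf{TH}$.

Let $\delta$ be the least number with $\mathcal Q(\mathbf Z)\preceq\delta\mathbf H$. If $\delta<1$, then *R1* gives $\varrho<1$ and $(\mathcal I-\mathcal{QK})^{-1}(\mathbf H)\preceq\mathbf H/(1-\delta)$. Substituting into (8) and using $\bar\eta_k\ge\pi_k^{-1}\operatorname{tr}\{\mathbf T_k^{-1}[\bar{\mathcal K}(\mathbf H)]_{k,k}\}$, we obtain the following.

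***T3***: *Under A1–A5, if $\delta<1$, then RC-DLMS is mean-square stable and every node satisfies*

$$\bar\eta_k\le\eta_k\le\frac{(1+\omega\kappa)\bar\eta_k+\omega\kappa\,\mu_k^2\zeta_k^2\operatorname{tr}\{\mathbf T_k^{-1}\mathbf R_k\}}{1-\delta}.\tag{21}$$

From $\|\mathbf S\|\le1-\alpha$, we have $\bar{\mathcal K}(\mathbf H)\preceq\kappa(1/\alpha-1)\mathbf H$. Hence $\delta\le\kappa(1+\omega\kappa)\lambda_{\max}\{\mathbf H^{-1}\mathcal Q(\mathbf H)\}/\alpha$. This bound is of first order in the step-sizes, and it depends on the network only through $\kappa$ and $\omega$.

The number $\kappa$ includes the spread of the $\pi_k$, which can be large on irregular graphs. We now remove this dependence in the limit of small step-sizes. Let $\mu_k=\mu\tilde\mu_k$ with $\mu\to0$, and define

$$\tilde{\mathbf R}=\sum_k\pi_k\tilde\mu_k\mathbf R_k,\qquad s_k=\tilde\mu_k^2\zeta_k^2\operatorname{tr}\{\tilde{\mathbf R}^{-1}\mathbf R_k\}.$$

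We may assume that some $p_k<1$, since otherwise $\eta_k=\bar\eta_k$. Then $\bar{\mathbf B}$ is aperiodic. The stochastic matrix $E[\mathbf B_n\otimes\mathbf B_n]$ describes two walkers that move independently while apart. They eventually meet and can then travel together to any node. This chain therefore has one closed class and a unique stationary law $\psi_{i,j}$, whose marginals equal $\boldsymbol\pi$.

We briefly derive the first-order MSD formula of [5] in our setting. By *T3*, the steady-state cross-covariances $\boldsymbol\Phi_{k,l}$ of the estimation errors are $O(\mu)$. By (2) and (4), they satisfy

$$\boldsymbol\Phi_{k,l}=\sum_{i,j}E[b_{k,i,n}b_{l,j,n}]\left(\boldsymbol\Phi_{i,j}-\mu_i\mathbf R_i\boldsymbol\Phi_{i,j}-\mu_j\boldsymbol\Phi_{i,j}\mathbf R_j+1_{i=j}\,\mu_i^2\zeta_i^2\mathbf R_i\right)+O(\mu^3).$$

Any limit point of $\{\boldsymbol\Phi_{k,l}/\mu\}$ is harmonic for the chain, so it equals one matrix $\mathbf X$ for all $(k,l)$. Averaging the equation with $\psi$ gives $\tilde{\mathbf R}\mathbf X+\mathbf X\tilde{\mathbf R}=\sum_j\psi_{j,j}\tilde\mu_j^2\zeta_j^2\mathbf R_j$. The same argument applies to the mean network, and thus

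$$\frac{\eta_k}{\mu}\to\frac12\sum_j\psi_{j,j}s_j,\qquad\frac{\bar\eta_k}{\mu}\to\frac12\sum_j\pi_j^2s_j.\tag{22}$$

To bound $\psi$, apply Section 3.5 with $L=1$ and $\mathbf T=\tau\mathbf I$. The $(k,j)$ entry of $\mathcal K$ is then $(\pi_k/\pi_j)\sum_{t\ge1}\tau^{2t}E[[\mathbf B_t\cdots\mathbf B_1]_{k,j}^2]$. The expectation is the $t$-step transition probability of the chain from $(k,k)$ to $(j,j)$. Hence, as $\tau\to1$,

$$(1-\tau^2)\mathcal K\to\boldsymbol\pi\hat{\boldsymbol\pi}^T,\qquad(1-\tau^2)\bar{\mathcal K}\to\boldsymbol\pi\boldsymbol\pi^T,\qquad\text{where }\hat\pi_j=\psi_{j,j}/\pi_j.\tag{23}$$

Positivity of $\mathcal K-\bar{\mathcal K}$ gives $\psi_{j,j}\ge\pi_j^2$. From (14) and *C2*, we get $\|\hat{\boldsymbol\pi}\|\le\theta\|\boldsymbol\pi\|$, so $\sum_j\psi_{j,j}=\boldsymbol\pi^T\hat{\boldsymbol\pi}\le\theta\|\boldsymbol\pi\|^2$. Inserting these bounds into (22) proves the last theorem.

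***T4***: *Under A1–A4,*

$$1\le\lim_{\mu\to0}\frac{\eta_k}{\bar\eta_k}\le1+(\theta-1)\frac{\max_js_j}{\min_js_j}.$$

*For nodes with identical statistics and step-sizes, the limit is at most $\theta$, however uneven $\boldsymbol\pi$ is.*

## 4. Examples

We examine the sharpness of *T2* through exact calculations. All examples satisfy *A7* with $\mathbf R=\mathbf I$, and we write $\tau=1-\mu$. On matrices whose blocks are multiples of the identity, $\mathcal Q$ is multiplication by $(L+1)\mu^2/\tau^2$.

*The square root and the ceiling.* Take the complete graph with $K\ge L+1$ and

$$\mathbf C=(1-\epsilon)\mathbf I+\frac{\epsilon}{K}\mathbf 1\mathbf 1^T,\qquad0<\epsilon\le1,$$

which satisfies *A6*. Let every node consult the fraction $p$, with $p\epsilon\le1/2$ and $L\ge16/(p\epsilon)$. For DLMS, the row sums of $\mathbf G_{D,i}-\mathbf I$ equal $\sum_{t\ge1}\tau^{2t}[\mathbf C^{2t}]_{k,k}$, so

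$$\varrho_D\le\frac{\mu}{2-\mu}+\frac{(L+1)\mu^2(1-\epsilon)^2}{\epsilon}.$$

At $\mu_D=\frac25\sqrt{\epsilon/L}$, this is at most $1/4+8/25$, and DLMS is stable.

Now run RC-DLMS at $\mu=10\sqrt p\,\mu_D=4\sqrt{p\epsilon/L}\le p\epsilon$. The spectral radius of a nonnegative matrix is at least any diagonal entry, and $\bar b_{k,k}\ge1-p\epsilon$. Therefore,

$$\varrho\ge\bar\varrho\ge\frac{(L+1)\mu^2(1-p\epsilon)^2}{1-\tau^2(1-p\epsilon)^2}\ge\frac{(L+1)\mu^2}{16p\epsilon}>1.$$

For $p\le1/4$, the bound (20) is thus within a factor of 20 of an unstable step-size. When $\epsilon\le1/2$, the same calculation with $p=1$ shows that DLMS is unstable at $10\mu_D$, so $\mu_D$ is not artificially small.

The case $\epsilon=1$ is the uniform rule. Here DLMS is stable for every $\mu<1$, while RC-DLMS is unstable at $4\sqrt{p/L}$. A ceiling of order $1/\|\mathbf R\|_F=1/\sqrt L$ on $\mu_D$ is therefore necessary in *T2*. This case also shows that the condition $\mu<2/\lambda_{\max}\{\mathbf R\}$ of [3] does not ensure mean-square stability of the exact recursion. Finally, *T2* certifies step-sizes of order $\sqrt{p/L}$ here, whereas a test that ignores the topology cannot go beyond the non-cooperative limit $2/(L+2)$.

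*Unequal fractions.* Fix a network, set $\mu=\ell/L$, and let $L\to\infty$. By (23),

$$\varrho\to\frac{\ell}{2}\sum_j\psi_{j,j},\tag{24}$$

where $\psi_{j,j}=q_j^2$ for DLMS with aperiodic weights.

Take a star with hub $0$ and $d\ge r^{-2}$ leaves, where $0<r<1$ and $rd$ is an integer. Let $c_{0,l}=1/d$, $c_{l,0}=r$, and $c_{l,l}=1-r$. The hub consults $rd$ leaves and each leaf consults the hub, so $p=1$. Then

$$\|\mathbf q\|^2=\frac{r^2+1/d}{(1+r)^2}<2r^2,\qquad\pi_0=\frac12.$$

By (24) and $\psi_{j,j}\ge\pi_j^2$, for large $L$, DLMS is stable at $\mu_D=1/(r^2L)$ and RC-DLMS is unstable at $8/L=8r^2\mu_D$. The factor $r^2$ in (20) is thus of the best possible order.

*Non-reversible weights.* The stability criterion in *C1* and the limit (24) do not use reversibility. Take a ring of $K\ge3$ nodes with $c_{k,k+1}=1-\epsilon$, $c_{k,k}=\epsilon$, and $m_k=1$, so that $p=1/2$ and $r=1$. For $0<\epsilon<1$ and large $L$, DLMS is stable at $\mu_D=K/L$.

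At $\epsilon=0$, every row of $\mathbf B_n$ is a coordinate vector. The two walkers then meet and never separate, so $\sum_j\psi_{j,j}=1$. This stationary law is unique, and therefore the sum exceeds $2/3$ for small $\epsilon>0$. By (24), RC-DLMS is then unstable at $3/L=3\mu_D/K$ for large $L$. Without reversibility, no constant independent of $K$ can serve in (20).

## 5. Conclusion

We analyzed the RC-DLMS algorithm through its exact second-moment recursion. For reversible weights and identically distributed Gaussian regressors, consulting a common fraction $p$ of the neighbors costs at most a factor of order $\sqrt p$ in step-size, below a ceiling of order $1/\|\mathbf R\|_F$. Unequal fractions can cost the square of their ratio. These orders are optimal, although we do not claim that the numerical constants are. For general data, we obtained a sufficient stability condition and bounds on the steady-state MSD relative to the mean network.
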